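# How far can the sign constraints of DNN relaxations be aggregated? Sharp bounds for standard QPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Cheng, Dickinson and Lisser showed that the equations in the doubly nonnegative (DNN) relaxation of a mixed-binary QP can be aggregated without loss, and asked whether the $N=n(n-1)/2$ sign constraints can be aggregated too. For QPs over the standard simplex we determine the worst-case loss, relative to the range of the objective, up to absolute constants. With the semidefinite constraint and $1\le p<N$ linear inequalities chosen independently of the objective, the least loss has order $1+\sqrt{n(N-p)/(n+p)}$, even if weights, other valid cuts and auxiliary variables are allowed. Thus only $O(n)$ inequalities can be saved at bounded loss. For objective-independent conic formulations with barrier parameter $2\le\nu\le N/2$, the order is $\sqrt{N/\nu}$. For $2\le p\le n$ unweighted aggregates chosen with knowledge of the objective ($n\ge6$), it is $\sqrt n\,3^{-p}$. Versions of the first two lower bounds hold for a pure binary problem.

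**Keywords** Copositive optimization · Doubly nonnegative relaxation · Constraint aggregation · Extended formulations · Self-concordant barriers

**Mathematics Subject Classification (2020)** 90C20 · 90C22 · 90C26

## 1 Introduction

### 1.1 Motivation and main ideas

Under a mild condition, a mixed-binary QP can be written as a linear problem over the completely positive cone [7]. Its DNN relaxation asks only that the matrix variable $X$ be positive semidefinite (psd) and entrywise nonnegative. Building on [1,8], Bomze, Cheng, Dickinson and Lisser [3] compress this relaxation without changing its value. They eliminate the linear equations, reduce the order of the psd constraint, and aggregate all binary constraints into one equation.

Quadratically many sign constraints remain. The first question in [3, Section 4] is whether they can be replaced by aggregates

$$\sum_{(i,j)\in\mathcal I_k}X_{ij}\ge0,\qquad \mathcal I_k\subseteq[1:n]^2,\quad k\in[1:p]. \tag{1}$$

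We answer this question for standard quadratic problems (StQPs), the case of [3] with the single equation $e^\top x=1$ and no binary variables. Our lower bounds therefore limit any guarantee for the general class, and our constructions show that they have the right order for StQPs.

Section 2 treats linear aggregation. A system of few inequalities is blind to a large subspace, and the task is to find a psd matrix with much negative mass whose off-diagonal part lies in that subspace. Section 3 admits nonlinear constraints and measures their cost by the barrier parameter, which governs the iteration bounds of interior point methods. There, each sign constraint that is even roughly enforced adds curvature to the dual barrier. Earlier work is compared in Subsection 3.4.

### 1.2 Notation and terminology

We write $[1:n]=\{1,\dots,n\}$ and assume $n\ge3$. The vector $e$ has all entries one, $e_i$ are the unit vectors, and $E=ee^\top$. The space $\mathcal S^n$ of symmetric matrices carries the trace inner product. It contains the psd cone $\mathcal S^n_+$, the cone $\mathcal N^n$ of nonnegative matrices, and

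$$\mathcal{CP}^n=\operatorname{conv}\{xx^\top:x\ge0\}\ \subseteq\ \mathcal D:=\mathcal S^n_+\cap\mathcal N^n .$$

The matrices with zero diagonal form a subspace $\mathcal H\subset\mathcal S^n$ of dimension $N=n(n-1)/2$. We let $\mathcal W\subset\mathcal H$ consist of those with all entries in $[0,1]$.

The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$, and

$$\|X\|_1=\sum_{i,j}|X_{ij}|,\qquad \operatorname{neg}(X)=\sum_{i\ne j}\max\{-X_{ij},0\}.$$

A convex cone $\mathcal K$ is *proper* if it is closed, pointed and has interior points. Its dual is $\mathcal K^*$.

### 1.3 Setup and three kinds of aggregation

Let $\Delta=\{x\ge0:e^\top x=1\}$. The StQP $\min_{x\in\Delta}x^\top Qx$ equals the minimum of $\langle Q,X\rangle$ over $X\in\mathcal{CP}^n$ with $\langle E,X\rangle=1$, see [5].

We call a convex cone $\mathcal C\subseteq\mathcal S^n$ a *relaxation* if $\mathcal{CP}^n\subseteq\mathcal C$ and $E\in\mathcal C^*$. Its *base* is $\mathcal C_1=\{X\in\mathcal C:\langle E,X\rangle=1\}$, and its bound is

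$$\ell_{\mathcal C}(Q)=\inf\{\langle Q,X\rangle:X\in\mathcal C_1\}.$$

For StQPs, the relaxation recommended in [3] has value $\ell_{\mathcal D}(Q)$. As is customary [4], we measure errors relative to the range of the objective. For $Q\notin\mathbb RE$ put

$$\operatorname{loss}(\mathcal C,Q)=\frac{\ell_{\mathcal D}(Q)-\ell_{\mathcal C}(Q)}{\max_\Delta x^\top Qx-\min_\Delta x^\top Qx},\qquad \operatorname{loss}(\mathcal C)=\sup_{Q}\operatorname{loss}(\mathcal C,Q).$$

For a family $\mathcal I=(\mathcal I_1,\dots,\mathcal I_p)$, let $\mathcal C(\mathcal I)$ be the cone of psd matrices satisfying (1). More generally, a polyhedral cone has *size at most $p$* if it is a projection of a cone defined by $p$ homogeneous linear inequalities and any number of homogeneous linear equations. Finally, let

$$\varphi(n,p)=1+\sqrt{\frac{n(N-p)}{n+p}} .$$

We prove the following orders for the least worst-case loss. The constants are absolute and have not been optimized.

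| Constraints | May depend on $Q$ | Range | Order | Result |
|---|---|---|---|---|
| psd and $p$ linear inequalities | no | $1\le p<N$ | $\varphi(n,p)$ | Theorems 1, 2 |
| psd and $p$ aggregates (1) | yes | $2\le p\le n$, $n\ge6$ | $\sqrt n\,3^{-p}$ | Theorem 3 |
| conic, barrier parameter $\nu$ | no | $2\le\nu\le N/2$ | $\sqrt{N/\nu}$ | Theorems 4, 5 |

Adding a multiple of $E$ to $Q$, or scaling $Q$ by a positive factor, does not change the loss. We may therefore call $Q$ *normalized* if its minimum on $\Delta$ is $0$ and its maximum is $1$, and restrict to such $Q$ when convenient. Evaluating at $e_i$ and $(e_i+e_j)/2$ then gives

$$0\le Q_{ii}\le1,\qquad -1\le Q_{ij}\le2,\qquad\text{and hence}\qquad -1\le\ell_{\mathcal D}(Q)\le0. \tag{2}$$

**Lemma 1** *Every relaxation $\mathcal C$ satisfies*

$$\sup_{X\in\mathcal C_1}\operatorname{neg}(X)\ \le\ \operatorname{loss}(\mathcal C)\ \le\ \tfrac32\sup_{X\in\mathcal C_1}\|X\|_1 .$$

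*Proof.* For $W\in\mathcal W\setminus\{0\}$, both the minimum on $\Delta$ and $\ell_{\mathcal D}(W)$ are zero, and the range lies in $(0,1]$. So $\operatorname{loss}(\mathcal C,W)\ge-\ell_{\mathcal C}(W)\ge0$. If $X\in\mathcal C_1$ has negative off-diagonal entries, let $W$ be their indicator matrix. Then $\langle W,X\rangle=-\operatorname{neg}(X)$, which proves the first inequality.

For normalized $Q$ and $X\in\mathcal C_1$, (2) gives $\langle Q,X\rangle=\frac12+\langle Q-\frac12E,X\rangle\ge-\frac32\|X\|_1$. As $\ell_{\mathcal D}(Q)\le0$, the second inequality follows. □

All our lower bounds use objectives in $\mathcal W$, for which the DNN relaxation is exact.

## 2 Linear aggregation

In Subsection 2.1 we construct index sets that do not depend on the objective. Subsection 2.2 shows that no linear system of the same size improves on them by more than a constant factor. In Subsection 2.3 the index sets are allowed to depend on the objective.

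### 2.1 Fixed index sets: a block construction

**Lemma 2** *Let $Z$ have at most $k$ rows or at most $k$ columns. If*

$$\begin{pmatrix}\operatorname{Diag}u&Z\\Z^\top&\operatorname{Diag}v\end{pmatrix}\succeq0,$$

*then $\|Z\|_1\le\sqrt{k\,(e^\top u)(e^\top v)}$.*

*Proof.* We can write $Z_{ij}=\sqrt{u_iv_j}\,K_{ij}$ with $\|K\|\le1$. Then $\|K\|_F\le\sqrt k$, and Cauchy–Schwarz gives the claim. □

**Theorem 1** *For $1\le p<N$ there is a family $\mathcal I$ of at most $p$ pairwise disjoint index sets with $\operatorname{loss}(\mathcal C(\mathcal I))\le12\,\varphi(n,p)$.*

*Proof.* Partition $[1:n]$ into blocks of sizes $n_1,\dots,n_m$. Keep the constraint $X_{ij}\ge0$ whenever $i<j$ lie in the same block, and aggregate all other pairs $i<j$ into one constraint. This gives $1+\sum_a\binom{n_a}2$ constraints.

Let $X$ be in the base, denote its blocks by $X^{ab}$, and put $t_a=e^\top X^{aa}e=\|X^{aa}\|_1$. The aggregate gives $\sum_at_a\le1$. Since $X^{aa}$ is nonnegative, diagonal dominance gives $X^{aa}\preceq\operatorname{Diag}(X^{aa}e)$. Together with $X\succeq0$ and Lemma 2 this yields

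$$\|X^{ab}\|_1\le\sqrt{\min\{n_a,n_b\}\,t_at_b}\qquad\text{for all }a,b. \tag{3}$$

By Lemma 1 it suffices to choose the blocks so that $\|X\|_1\le8\varphi(n,p)$. We distinguish two cases.

1. Let $p\le N/2$. Put $k=1+\lfloor2(p-1)/n\rfloor$, so that $(n+p)/(2n)\le k\le n$. Use $m=\lceil n/k\rceil$ blocks of size at most $k$. There are at most $1+n(k-1)/2\le p$ constraints. By (3) and $n^2\le8(N-p)$,
$$\|X\|_1\le\sqrt k\Big(\sum_a\sqrt{t_a}\Big)^2\le m\sqrt k\le\frac{2n}{\sqrt k}\le8\varphi(n,p).$$

2. Let $p>N/2$ and $q=N-p$. As $\lfloor n^2/4\rfloor\ge N/2>q$, there is a smallest positive integer $d\le n/2$ with $d(n-d)\ge q+1$. Minimality gives $d\le1+2q/n$. Two blocks of sizes $d$ and $n-d$ give $N-d(n-d)+1\le p$ constraints. By (3) and $n+p\le n^2$,
$$\|X\|_1\le1+\sqrt d\le2+\sqrt{2q/n}\le2\varphi(n,p).\qquad\square$$

### 2.2 Fixed inequalities: a matching lower bound

Let $\mathcal V$ be a subspace of $\mathcal H$. We call $(Y,D)$ a *$\mathcal V$-pair* if

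$$Y\in\mathcal V,\qquad\langle E,Y\rangle\le0,\qquad D\ne0\text{ is diagonal},\qquad D+Y\succeq0 .$$

Then $D$ is nonnegative. The *ratio* of the pair is $\|Y\|_1/\operatorname{tr}D$. We construct pairs of large ratio in two ways. The first is suited to subspaces of small dimension.

**Lemma 3** *If $\dim\mathcal V\ge q\ge1$, there is a $\mathcal V$-pair of ratio at least $\max\{1,\frac14\sqrt{q/n}\}$.*

*Proof.* Ratio one is obtained from any nonzero $Y\in\mathcal V$ with $\langle E,Y\rangle\le0$, by taking $D_{ii}=\sum_j|Y_{ij}|$.

For the other bound assume $\dim\mathcal V=q$. By Lewis' theorem on subspaces of $\ell_1$ [15], there are weights $w_{ij}\ge0$ and unit vectors $u_{ij}\in\mathbb R^q$, $i<j$, such that

$$\sum_{i<j}w_{ij}u_{ij}u_{ij}^\top=I_q,$$

and $\mathcal V$ consists of the matrices $Y(z)\in\mathcal H$ with $Y(z)_{ij}=w_{ij}u_{ij}^\top z$, $z\in\mathbb R^q$. Taking traces gives $\sum w_{ij}=q$. So a standard Gaussian vector $g$ satisfies

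$$\mathbb E\|Y(g)\|_1=2\sqrt{2/\pi}\;q .$$

For $r,s\in\{\pm1\}^n$ and a unit vector $z$, Cauchy–Schwarz gives

$$|r^\top Y(z)s|\le2\sum_{i<j}w_{ij}|u_{ij}^\top z|\le2\sqrt q .$$

Hence each $r^\top Y(g)s$ is a centered Gaussian of variance at most $4q$. Writing $\beta(Y)=\max_{r,s}r^\top Ys$, we obtain

$$\mathbb E\,\beta(Y(g))\le2\sqrt q\,\sqrt{2\ln4^n}=4\sqrt{nq\ln2}.$$

Comparing the two expectations, some nonzero $Y\in\mathcal V$ has $\|Y\|_1\ge0.47\sqrt{q/n}\,\beta(Y)$. After a change of sign if necessary, $\langle E,Y\rangle\le0$.

Semidefinite duality and Grothendieck's inequality, whose real constant is below $1.8$ [14], give

$$\min\{\operatorname{tr}D:D\text{ diagonal},\ D+Y\succeq0\}=\max\{-\langle Y,Z\rangle:Z\succeq0,\ \operatorname{diag}Z=e\}\le1.8\,\beta(Y).$$

Since $0.47/1.8>1/4$, a minimizer $D$ completes the pair. □

Lemma 3 never guarantees more than order $\sqrt n$. For subspaces of small codimension we need matrices that resemble a random Gram matrix of low rank. We build them by a Gaussian walk with increments confined to a subspace, a device familiar from discrepancy theory [16]. Here the subspace is chosen so that the first-order change of the Gram matrix stays in $\mathcal V$. The second-order changes are absorbed by a multiple of the identity.

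**Lemma 4** *Let $\dim\mathcal V\ge N-p$, and let $k$ be an integer with $2(n+p+1)/n\le k\le n/64$. Then there is a $\mathcal V$-pair of ratio at least $n/(2304\sqrt k)$.*

*Proof.* The space $\mathcal V_0=\{Y\in\mathcal V:\langle E,Y\rangle=0\}$ has codimension at most $n+p+1\le nk/2$ in $\mathcal S^n$. For $G\in\mathbb R^{n\times k}$, let $\Pi_G$ be the orthogonal projection onto

$$\{H\in\mathbb R^{n\times k}:GH^\top+HG^\top\in\mathcal V_0\}.$$

It has rank at least $nk/2$ and depends measurably on $G$.

Put $T=3n^2k^2$, and let $\Gamma_0,\dots,\Gamma_{T-1}$ be independent standard Gaussian $n\times k$ matrices. Define

$$G_0=0,\qquad H_s=T^{-1/2}\,\Pi_{G_s}\Gamma_s,\qquad G_{s+1}=G_s+H_s,$$

$$Y=\sum_{s<T}\big(G_sH_s^\top+H_sG_s^\top\big)\in\mathcal V_0 .$$

Let $\mathbb E_s$ denote expectation conditional on $\Gamma_0,\dots,\Gamma_{s-1}$. Under this conditioning, $\langle A,H_s\rangle$ is a centered Gaussian of variance at most $\|A\|_F^2/T$, for every $A$ determined by the past. We need three estimates.

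*Smallest eigenvalue.* Put $\Lambda=\sum_s\mathbb E_s[H_sH_s^\top]$ and $R=\sum_sH_sH_s^\top-\Lambda$. Then

$$Y=G_TG_T^\top-\Lambda-R. \tag{4}$$

Since $x^\top H_sH_s^\top x=\sum_{l=1}^k\langle xe_l^\top,H_s\rangle^2$, we have $0\preceq\Lambda\preceq kI$. The rank bound on $\Pi_G$ gives $\operatorname{tr}\Lambda\ge nk/2$. The matrix $R$ is a sum of martingale differences, so $\mathbb ER=0$ and

$$\mathbb E\|R\|_F^2\le\sum_s\mathbb E\|H_s\|_F^4\le3n^2k^2/T=1 .$$

By (4), the number $t=k+\|R\|_F$ satisfies $tI+Y\succeq0$, and $\mathbb Et\le2k$.

*Second moment.* The psd matrix $G_TG_T^\top$ has rank at most $k$, so its Frobenius norm is at least its trace divided by $\sqrt k$. As $\operatorname{tr}Y=0$, its expected trace is $\mathbb E\operatorname{tr}\Lambda\ge nk/2$. Using (4) and $k\le n/64$, we get

$$\mathbb E\|Y\|_F\ge\tfrac12n\sqrt k-k\sqrt n-1\ge\tfrac14n\sqrt k .$$

Therefore $\mathbb E\sum_{i,j}Y_{ij}^2\ge n^2k/16$.

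*Fourth moment.* Suppose that $\xi_0=0$ and that $\xi_{s+1}-\xi_s$ is conditionally a centered Gaussian of variance $v_s$. Then

$$\mathbb E\xi_{s+1}^4=\mathbb E\xi_s^4+6\,\mathbb E[\xi_s^2v_s]+3\,\mathbb Ev_s^2\le\big(\|\xi_s^2\|_{L^2}+3\|v_s\|_{L^2}\big)^2,$$

and by induction

$$\|\xi_s^2\|_{L^2}\le3\sum_{r<s}\|v_r\|_{L^2}. \tag{5}$$

For an entry of $G_s$ we have $v_r\le1/T$. So each row $g_i^s$ of $G_s$ satisfies $\big\||g_i^s|^2\big\|_{L^2}\le3k$, where $|\cdot|$ is the Euclidean norm. For the partial sums defining $Y_{ij}$, $i\ne j$, we have $v_s\le(|g_i^s|^2+|g_j^s|^2)/T$. Now (5) gives $\|Y_{ij}^2\|_{L^2}\le18k$, and thus $\mathbb E\sum_{i,j}Y_{ij}^4\le(18nk)^2$.

Hölder's inequality combines the three estimates:

$$\mathbb E\|Y\|_1\ \ge\ \frac{\big(\mathbb E\sum Y_{ij}^2\big)^{3/2}}{\big(\mathbb E\sum Y_{ij}^4\big)^{1/2}}\ \ge\ \frac{n^2\sqrt k}{1152}\ \ge\ \frac{n}{2304\sqrt k}\;\mathbb E\operatorname{tr}(tI).$$

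For some outcome, $(Y,tI)$ is the required pair. □

**Corollary 1** *If $1\le p<N$ and $\dim\mathcal V\ge N-p$, there is a $\mathcal V$-pair of ratio at least $\varphi(n,p)/5000$.*

*Proof.* Put $\psi=\varphi(n,p)-1$. If $n+p>n^2/256$, then $\psi\le16\sqrt{(N-p)/n}$, and Lemma 3 gives ratio at least $\psi/64$. Otherwise

$$k:=\lceil2(n+p+1)/n\rceil\le4(n+p)/n\le n/64,$$

and Lemma 4 gives ratio at least $n^{3/2}/(4608\sqrt{n+p})\ge\psi/4608$. Ratio one is always available, and $\max\{1,\psi/4608\}\ge(1+\psi)/5000$. □

We can now prove the main result on linear aggregation.

**Theorem 2** *Let $1\le p<N$, and let $\mathcal P\supseteq\mathcal{CP}^n$ be a polyhedral cone in $\mathcal S^n$ of size at most $p$. Then*

$$\operatorname{loss}(\mathcal S^n_+\cap\mathcal P)\ge10^{-4}\,\varphi(n,p).$$

*Proof.* Take an extended description of $\mathcal P$. The solution space of its equations projects onto $\mathcal S^n$, because $\mathcal{CP}^n$ spans $\mathcal S^n$. The solutions at which all $p$ inequalities are tight form a subspace of codimension at most $p$. Its projection lies in the lineality space $\mathcal P\cap-\mathcal P$. Hence $\mathcal V=\mathcal H\cap\mathcal P\cap-\mathcal P$ has dimension at least $N-p$.

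Let $(Y,D)$ be the pair from Corollary 1, and put

$$X=\frac{D+Y-\langle E,Y\rangle\,e_1e_1^\top}{\operatorname{tr}D}.$$

Then $X\succeq0$ and $\langle E,X\rangle=1$. Also $X\in\mathcal P$, since nonnegative diagonal matrices are completely positive. Finally, $\langle E,Y\rangle\le0$ implies $\operatorname{neg}(Y)\ge\|Y\|_1/2$. So $\operatorname{neg}(X)\ge10^{-4}\varphi(n,p)$, and Lemma 1 applies. □

*Remark 1* Theorems 1 and 2 have the following consequences as $n\to\infty$.

- For $p\le n$ the least loss has order $n$, and a single aggregate achieves this order.
- For $n\le p\le N/2$ the order is $n^{3/2}/\sqrt p$.
- Saving any fixed positive fraction of the $N$ inequalities costs $\Omega(\sqrt n)$.
- Bounded loss is possible if and only if $N-p=O(n)$.

### 2.3 Index sets depending on the objective: rounding

For a known $Q$, one *weighted* aggregate reproduces $\ell_{\mathcal D}(Q)$: take optimal dual multipliers as weights. The unweighted aggregates (1) can only approximate these multipliers.

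**Theorem 3** *For $n\ge6$ and $2\le p\le n$,*

$$10^{-6}\sqrt n\,3^{-p}\ \le\ \sup_{Q\notin\mathbb RE}\ \min_{\mathcal I_1,\dots,\mathcal I_p}\operatorname{loss}(\mathcal C(\mathcal I),Q)\ \le\ 90\sqrt n\,3^{-p}.$$

*The upper bound holds for all $p\ge2$.*

*Proof. Upper bound.* Let $Q$ be normalized. As $\mathcal D^*=\mathcal S^n_+ +\mathcal N^n$, we can write

$$Q-\ell_{\mathcal D}(Q)E=S+W,\qquad S\succeq0,\quad W\in\mathcal N^n\cap\mathcal H .$$

By (2) we have $S_{ii}\le2$, hence $|S_{ij}|\le2$ and $W_{ij}\le5$.

Put $h=5/(3^{p-1}-1)\le22.5\cdot3^{-p}$. Round the entries $W_{ij}$, $i<j$, independently and without bias to adjacent multiples of $h$, and call the result $W'\in\mathcal H$. For a unit vector $x$, Hoeffding's inequality gives

$$\Pr\big(|x^\top(W-W')x|\ge2h\sqrt n\big)\le2\exp(-4n).$$

The unit sphere has a $\frac14$-net of at most $9^n$ points, and $\|W-W'\|$ is at most twice the maximum of $|x^\top(W-W')x|$ over this net. So some outcome has $\|W-W'\|\le4h\sqrt n$.

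Expand $W'_{ij}/h=\sum_{k=1}^{p-1}3^{k-1}d^k_{ij}$ with digits $d^k_{ij}\in\{0,1,2\}$. For $k<p$ and $i<j$, let $\mathcal I_k$ contain exactly $d^k_{ij}$ of the two pairs $(i,j)$, $(j,i)$. Let $\mathcal I_p$ consist of all off-diagonal pairs. Every $X$ in the base of $\mathcal C(\mathcal I)$ then has $\langle W',X\rangle\ge0$ and $\operatorname{tr}X\le1$. Therefore

$$\langle Q,X\rangle-\ell_{\mathcal D}(Q)\ge\langle W-W',X\rangle\ge-4h\sqrt n\ge-90\sqrt n\,3^{-p}.$$

*Lower bound.* Let $\varepsilon\ge0$ be the supremum in the theorem. Each $W\in\mathcal W$ has a family $\mathcal I$ with $\ell_{\mathcal C(\mathcal I)}(W)\ge-\varepsilon$. Write (1) as $\langle A_k,X\rangle\ge0$, where $A_k\in\mathcal S^n$ has entries in $\{0,\frac12,1\}$. A multiple of $I+E$ is feasible and positive definite, so duality gives $\lambda\ge0$ with

$$Z=W+\varepsilon E-\sum_k\lambda_kA_k\succeq0. \tag{6}$$

Note that $Z_{ii}\le\varepsilon$ for all $i$.

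Now keep only the entries above the diagonal, so that $\mathcal W$ becomes $[0,1]^N$. Let $\mathcal E\subset\mathbb R^N$ be the image of the psd matrices with unit diagonal. By (6), the cube is covered by at most $3^{pN}$ sets $\mathcal U+\varepsilon\mathcal E$, where each $\mathcal U$ is a subspace of dimension $d=p+1$. Put $m=N-d$. Our assumptions give

$$m\ge N/2\ge n^2/8,\qquad pd/m\le6 .$$

Let $w(K)=\mathbb E\max_{y\in K}g^\top y$ denote Gaussian width, which does not increase under orthogonal projection. We use two standard facts [2].

- By Urysohn's inequality, a compact convex set $K\subset\mathbb R^j$ has volume at most $(6w(K)/j)^j$.
- A matrix in $\mathcal H$ with independent standard Gaussian entries above the diagonal has expected largest eigenvalue at most $2\sqrt n$.

The second fact gives $w(\mathcal E)\le n^{3/2}$. Moreover $w([0,1]^N)\le0.4N$. The set $[0,1]^N\cap(\mathcal U+\varepsilon\mathcal E)$ lies in the product of the projection of the cube onto $\mathcal U$ and the projection of $\varepsilon\mathcal E$ onto $\mathcal U^\perp$. Its volume is thus at most

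$$\Big(\frac{2.4N}d\Big)^d\Big(\frac{6\varepsilon n^{3/2}}m\Big)^m\le\exp(N)\Big(\frac{48\varepsilon}{\sqrt n}\Big)^m .$$

Summing over the cover gives $1\le3^{pN}\exp(N)(48\varepsilon/\sqrt n)^m$. Since $N/m\le2$ and $pN/m\le p+6$, we get $48\varepsilon/\sqrt n\ge\exp(-2)\,3^{-p-6}$, which implies the claim. □

*Remark 2* The construction uses an optimal DNN dual solution, so it is an existence result and gives no faster way to compute the bound.

Zero loss cannot be reached with fewer than $N$ aggregates for almost any $W\in\mathcal W$. Indeed, (6) with $\varepsilon=0$ forces $Z=0$. Then $W$ lies in one of finitely many subspaces of dimension at most $p$.

## 3 Conic aggregation

We now ask whether nonlinear constraints can enforce the signs more cheaply. We first prove a lower bound in terms of the barrier parameter and then match it. After that we turn to binary variables and to earlier work.

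### 3.1 Barriers: a lower bound for lifted formulations

A *$\nu$-normal barrier* for a proper cone is a self-concordant barrier $F$ with $F(ts)=F(s)-\nu\ln t$ for $t>0$. We say that $\mathcal C$ *has parameter at most $\nu$* if $\mathcal C=\mathcal M(\mathcal K)$, where $\mathcal M$ is linear and $\mathcal K$ is a proper cone with a normal barrier of parameter at most $\nu$. The dimension of $\mathcal K$ is unrestricted.

For example, let $\mathcal C$ be pointed and described, with any auxiliary variables, by homogeneous linear matrix inequalities of total order $r$. Then $\mathcal C$ has parameter at most $r$. To see this, factor out the lineality space of the lifted cone, restrict to its span, remove the common kernel of the matrices, and use $-\ln\det$.

We need three facts from [17, Chapter 2]. If $\mathcal K$ has a $\nu$-normal barrier, then so does $\mathcal K^*$. For such a barrier $F$ on $\mathcal K^*$ and $s\in\operatorname{int}\mathcal K^*$,

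$$F'(s)[s'-s]\le\nu\qquad\text{for all }s'\in\mathcal K^*. \tag{7}$$

Finally, $F''(s)[h,h]<1$ implies $s+h\in\operatorname{int}\mathcal K^*$. The last fact yields

$$F''(s)[h,h]\ge\frac{\langle z,h\rangle^2}{\langle z,s\rangle^2}\qquad\text{for all }h\text{ and all }z\in\mathcal K\setminus\{0\}. \tag{8}$$

Otherwise $s-\frac{\langle z,s\rangle}{\langle z,h\rangle}h$ would be an interior point of $\mathcal K^*$ orthogonal to $z$.

**Theorem 4** *If a relaxation $\mathcal C$ has parameter at most $\nu$ and $\operatorname{loss}(\mathcal C)\le\delta$, then*

$$\nu\ \ge\ N\max\Big\{\frac1{(8\delta+2)^2},\ 1-8\sqrt\delta\Big\}. \tag{9}$$

*In particular, $\nu\le N/2$ implies $\operatorname{loss}(\mathcal C)\ge\frac1{520}\sqrt{N/\nu}$.*

*Proof.* By continuity we may assume $\delta>0$. Put $U_{ij}=(e_i+e_j)(e_i+e_j)^\top\in\mathcal C$ for $i\ne j$.

Lemma 1 gives $\operatorname{neg}(X)\le\delta\langle E,X\rangle$ for all $X\in\mathcal C$ with $\langle E,X\rangle>0$. Adding a small multiple of $U_{12}$ and passing to the limit extends this to all of $\mathcal C$. Hence $\delta E+W\in\mathcal C^*$ for every $W\in\mathcal W$.

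Write $\mathcal C=\mathcal M(\mathcal K)$, and let $F$ be the barrier on $\mathcal K^*$. Fix $s_0\in\operatorname{int}\mathcal K^*$ and $\varepsilon>0$. Then

$$s(W)=\mathcal M^*(\delta E+W)+\varepsilon s_0\in\operatorname{int}\mathcal K^*\qquad\text{for all }W\in\mathcal W .$$

We regard $f(W)=F(s(W))$ as a function of the $N$ variables $W_{ij}$, $i<j$.

Choose $z_{ij}\in\mathcal K$ with $\mathcal M(z_{ij})=\frac12U_{ij}$. Then

$$\langle z_{ij},s(W)\rangle=2\delta+W_{ij}+\varepsilon\langle z_{ij},s_0\rangle .$$

With $\gamma=2\delta+\varepsilon\max_{i<j}\langle z_{ij},s_0\rangle$, inequality (8) gives $\partial_{ij}^2f\ge(\gamma+W_{ij})^{-2}$. So for $0<a<b<1$ and any values of the other variables,

$$\partial_{ij}f\big|_{W_{ij}=b}-\partial_{ij}f\big|_{W_{ij}=a}\ \ge\ \frac{b-a}{(\gamma+a)(\gamma+b)}. \tag{10}$$

Now choose $W,W'\in\mathcal W$ at random. Independently for all $i<j$, let

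$$(W_{ij},W'_{ij})=\begin{cases}(a,0)&\text{with probability }\frac{1-b}{1-b+a},\\[2pt](b,1)&\text{with probability }\frac a{1-b+a}.\end{cases}$$

Given the other coordinates, the expectation of $(W'_{ij}-W_{ij})\,\partial_{ij}f(W)$ is $\frac{a(1-b)}{1-b+a}$ times the left side of (10). By (7), the sum of these $N$ random terms never exceeds $\nu$. Taking expectations and letting $\varepsilon\downarrow0$, we find

$$\frac\nu N\ \ge\ \frac{a(1-b)(b-a)}{(1-b+a)(2\delta+a)(2\delta+b)} .$$

For $a=\frac14$ and $b=\frac34$, the right side is $\frac1{(8\delta+1)(8\delta+3)}\ge(8\delta+2)^{-2}$. The second bound in (9) is trivial unless $\delta<1/64$. In that case take $a=\sqrt\delta$ and $b=\frac12$. The right side becomes

$$\frac{1-2a}{(1+2a)^2(1+4a^2)}\ \ge\ 1-6a-4a^2\ \ge\ 1-8a .$$

This proves (9).

If $\nu\le N/2$, the second bound gives $\delta\ge1/256$. The first then gives $\sqrt{N/\nu}\le8\delta+2\le520\,\delta$. □

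### 3.2 Second-order and semidefinite aggregates

The order in Theorem 4 is attained by replacing the zero on the right side of (1) with a Euclidean norm.

**Theorem 5** *For $2\le\nu\le N/2$ there is a second-order cone relaxation with parameter at most $\nu$ and loss at most $9\sqrt{N/\nu}$.*

*Proof.* Put $p=\lfloor\nu/2\rfloor\ge\nu/4$. Partition $[1:n]^2$ into $p$ sets $\mathcal I_k$ whose sizes differ by at most one, so that $2\le|\mathcal I_k|\le2n^2/p$. Define $\mathcal C\subset\mathcal S^n$ by

$$\sum_{(i,j)\in\mathcal I_k}X_{ij}\ \ge\ \Big(\sum_{(i,j)\in\mathcal I_k}X_{ij}^2\Big)^{1/2},\qquad k\in[1:p].$$

This is a relaxation containing $\mathcal N^n$, and it is a proper cone with $E$ in its interior. The standard barriers of the $p$ second-order cones sum to a $2p$-normal barrier. On the base, Cauchy–Schwarz within each $\mathcal I_k$ gives

$$\|X\|_1\le\sqrt{2n^2/p}\le\sqrt{32N/\nu}.$$

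Lemma 1 completes the proof. □

Adding $X\succeq0$ raises the parameter by $n$ and cannot increase the loss. The same tradeoff is also available with small psd blocks.

*Example 1* For $k\in[1:n]$, partition $[1:n]$ into $m=\lceil n/k\rceil$ blocks of size at most $k$, and require

$$\begin{pmatrix}\operatorname{Diag}(X^{ab}e)&X^{ab}\\X^{ba}&\operatorname{Diag}(X^{ba}e)\end{pmatrix}\succeq0\qquad\text{for all }a\le b .$$

Every $X\in\mathcal N^n$ satisfies these constraints by diagonal dominance. Each has order at most $2k$, and their total order is $(m+1)n\le3n^2/k$. Lemma 2 gives $\|X^{ab}\|_1\le\sqrt k\,e^\top X^{ab}e$, so the loss is at most $\frac32\sqrt k$. By Theorem 4, every semidefinite formulation with this loss has total order $\Omega(n^2/k)$.

For $k=n$ the constraint follows from

$$0\preceq X\preceq\operatorname{Diag}(Xe),$$

which holds on $\mathcal D$. Thus one additional matrix inequality of order $n$ gives loss $O(\sqrt n)$. By Theorem 2, this takes $\Omega(n^2)$ linear inequalities.

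### 3.3 Binary variables

The equations $X_{jj}=x_j$ of binary problems do not remove these obstructions. Consider

$$\min\{x^\top Qx:e^\top x=2,\ x\in\{0,1\}^n\}. \tag{11}$$

The lifted feasible points are the matrices $U_{ij}$. They form a basis of $\mathcal X=\{X\in\mathcal S^n:Xe=2\operatorname{diag}X\}$, because $X=\sum_{i<j}X_{ij}U_{ij}$ for every $X\in\mathcal X$. In particular, the DNN relaxation $\mathcal D\cap\mathcal X$ is exact.

A relaxation of (11) is a convex cone $\mathcal C\subseteq\mathcal X$ that contains all $U_{ij}$ and has $E\in\mathcal C^*$. After rescaling $x$ by $\frac12$, we define its loss as before, with $\mathcal D\cap\mathcal X$ in place of $\mathcal D$ and the points $(e_i+e_j)/2$, $i\ne j$, in place of $\Delta$.

**Corollary 2** *Let $n\ge4$, and let $\mathcal C$ be a relaxation of* (11).

*(a) If $\mathcal C=\mathcal S^n_+\cap\mathcal P$ for a polyhedral cone $\mathcal P\subseteq\mathcal X$ of size at most $p<N-n$, then the loss is at least $\frac{10^{-4}}{16}\,\varphi(n,p+n)-\frac12$.*

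*(b) If $\mathcal C$ has parameter at most $\nu$ and loss at most $\delta$, then* (9) *holds.*

*Proof.* The off-diagonal entries of any $X\in\mathcal C_1$ sum to $\frac12$, so they are not all negative. The indicator matrix in the proof of Lemma 1 therefore still has optimal value zero and range in $(0,1]$. Hence the loss is at least $\sup_{\mathcal C_1}\operatorname{neg}$. The proof of Theorem 4 uses only this fact, $E\in\mathcal C^*$ and $U_{ij}\in\mathcal C$, which proves (b).

For (a), the argument of Theorem 2 shows that $\mathcal P\cap-\mathcal P$ has codimension at most $p$ in $\mathcal X$. So $\mathcal V=\mathcal H\cap\mathcal P\cap-\mathcal P$ has dimension at least $N-p-n$. Take a $\mathcal V$-pair $(Y,D)$ from Corollary 1, scaled so that $\operatorname{tr}D=1$. Put

$$\widetilde D=\frac2{n-1}\sum_i\sum_{j\ne i}\Big(D_{ii}+\frac1n\Big)U_{ij}.$$

For every $y\in\mathbb R^n$ we have

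$$\sum_{j\ne i}(y_i+y_j)^2\ge\frac{n-1}2y_i^2-|y|^2,\qquad\sum_i\sum_{j\ne i}(y_i+y_j)^2\ge2(n-2)|y|^2\ge n|y|^2 .$$

These inequalities give $\widetilde D\succeq D$, so $\widetilde D+Y\in\mathcal C$. The entries of $\widetilde D$ are nonnegative and sum to $16$, and its off-diagonal entries sum to $8$. Also $Ye=0$, because $Y\in\mathcal H\cap\mathcal X$. Thus $X=(\widetilde D+Y)/16$ lies in $\mathcal C_1$, and $\operatorname{neg}(X)\ge\frac1{16}\big(\frac12\|Y\|_1-8\big)$. □

### 3.4 Comparison to previous results

The reductions in [1,3,8] concern equations and preserve the feasible set. We know of no earlier worst-case analysis of the aggregates (1).

The lower bounds in [6,10] concern purely polyhedral approximations. They do not cover Theorem 2, where the psd constraint is kept at no charge. A closer model is that of Zhang and Wang [18], who obtain a gap $\Omega(n/(p+1)^2)$ for semidefinite relaxations of normalized submodular box QPs with $p$ valid linear cuts. Their problem class and normalization differ from ours. Theorems 1 and 2 give matching bounds for every $1\le p<N$ and allow auxiliary variables. Günlük et al. [12] preserve semidefinite and DNN bounds of a given instance with sparse linear cuts. Their cuts have real coefficients, whereas Theorem 3 quantifies the cost of unweighted sums.

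The scale $p/n$ in Lemma 4 also occurs in the Gelfand widths of the nuclear norm ball [9]. Those estimates produce matrices with eigenvalues of either sign. We need in addition a bound on the smallest eigenvalue and a lower bound on the entrywise norm. The Gaussian comparison in Lemma 3 follows the classical approach of [11].

For the cone $\mathcal D$ itself, the bound $\nu\ge N$ follows from the argument of Nesterov and Nemirovskii for independent facets through a point [17, Section 2.3]. Further lower bounds for a given cone appear in [13]. Theorem 4 applies to all lifted approximations. It recovers $\nu\ge N$ as $\delta\downarrow0$, and by Theorem 5 it has the right order throughout $2\le\nu\le N/2$.

## 4 Conclusion and outlook

The lossless aggregation of equations in [3] has no counterpart for the sign constraints. Already for StQPs, an objective-independent formulation with bounded loss needs $N-O(n)$ linear inequalities beside the psd constraint, and barrier parameter $\Omega(n^2)$ whatever cones it uses. If larger loss is acceptable, conic aggregates can be much more economical than linear ones. If the objective is known, there exist $O(\log n)$ unweighted aggregates with bounded loss.

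Two questions remain.

1. Our constructions are specific to the simplex. What are the corresponding tradeoffs for other feasible sets, such as the assignment polytope?
2. Can index sets as good as those in Theorem 3 be found at substantially lower cost than solving the DNN relaxation?
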